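# Restarts of the unitary-propagation algorithm, and self-averaging at its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability $p(F)$ that unitary propagation with random decisions solves a fixed random 3-SAT instance $F$ is compared with its average $P_{\rm succ}$ over instances. The mean number of runs needed to solve $F$ is $1/p(F)$. With $N$ variables and $\alpha=\frac83(1+\epsilon_0N^{-1/3})$ clauses per variable, $-\ln p(F)$ is proved to be asymptotic in probability to $N^{1/6}\Phi(\epsilon_0)$, where $\Phi$ is the scaling function that Deroulers and Monasson predicted for the average. The relation $\ln p(F)\sim\ln P_{\rm succ}$ persists above this window as long as $\alpha\to8/3$. It fails at every fixed $\alpha\ne8/3$ in the range $0<\alpha<107/36$. For $8/3<\alpha<107/36$, a typical instance needs exponentially more runs than the average suggests. The critical law is obtained by steering the search through variables that occur only once.

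***Introduction.*** A randomized search that seldom succeeds can be restarted until it does. The cost depends on its success probability on the instance at hand, whereas calculations usually give the average over instances. The two may differ widely, since the average can be carried by a few favourable instances.

For unitary propagation with random decisions on 3-SAT, Deroulers and Monasson [1,2] predicted, through a scaling analysis, that the average decays as $\exp(-N^{1/6}\Phi)$ near the threshold $8/3$. Restart times have been estimated by inverting averages of this kind [3,4]. For a related algorithm at ratio 3.5, Cocco and Monasson [3] found the averaged and single-instance exponents numerically indistinguishable.

We ask whether the stretched exponential is a property of a typical instance. We prove that it is, with the same $\Phi$, and that the agreement is special to the threshold: it breaks down immediately on either side.

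***Definitions and results.*** An instance $F$ has $M=\lfloor\alpha N\rfloor$ clauses, drawn independently and uniformly among the $8\binom N3$ clauses on three distinct variables. The R algorithm is driven by a *seed*, made of a uniformly random order $\pi$ of the variables and a uniformly random assignment $\sigma_0$. While some clause is unit, R satisfies it. Otherwise it makes a *decision*: the first unassigned variable of $\pi$ receives its value in $\sigma_0$. The run fails when two unit clauses are opposite. Let $p(F)$ be the fraction of successful seeds and $P_{\rm succ}=\mathbb E\,p(F)$.

For real $v$, let $z(v)$ be the solution of $2^{1/3}\mathrm{Ai}'(z)/\mathrm{Ai}(z)=v$ lying to the right of the zeros of the Airy function. Put
$$\Lambda(v)=\frac{v^2}2-2^{-1/3}z(v),\qquad \Phi(\epsilon_0)=\frac12\int_{-\infty}^{\infty}\Lambda(\epsilon_0-\tau^2)\,d\tau .$$
This is the scaling function of [1], whose drift is $-v$.

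**Theorem.**

**(a)** *Let $\alpha=\frac83(1+\epsilon)$, with $\epsilon\to0$ and $\epsilon N^{1/3}\to\epsilon_0\in(-\infty,+\infty]$. Set $\Omega=N^{1/6}\Phi(\epsilon_0)$ if $\epsilon_0$ is finite, and $\Omega=\frac4{15}\epsilon^{5/2}N$ otherwise. Then $-\ln p(F)/\Omega\to1$ in probability, and $-\ln P_{\rm succ}/\Omega\to1$.*

**(b)** *For fixed $8/3<\alpha<107/36$ there is $c(\alpha)>0$ such that $p(F)\le e^{-c(\alpha)N}P_{\rm succ}$ with probability tending to one. Near $8/3$, one can take $c(\alpha)$ to be a constant times $(\alpha-8/3)^3$.*

**(c)** *For fixed $0<\alpha<8/3$, $p(F)/P_{\rm succ}$ does not tend to 1 in probability.*

The limit for $P_{\rm succ}$ in (a) is the prediction of [1], and we do not assume it. Since the number of runs until the first success is geometric, (a) says that this number is $e^{(1+o(1))\Omega}$ in probability.

Below $8/3$, $P_{\rm succ}$ stays bounded away from zero [5]. Also $P_{\rm succ}\ge(7/8)^M$ always, because R succeeds when $\sigma_0$ is a solution. The theorem therefore implies that, *for fixed $0<\alpha<107/36$, the ratio $\ln p(F)/\ln P_{\rm succ}$ tends to 1 in probability if and only if $\alpha=8/3$.*

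Constants $c,C$ and the symbols $O,o$ may depend on parameters kept fixed as $N\to\infty$, unless they are called absolute.

***Analysis of the R algorithm.*** We mostly work in the Poisson model. Each possible clause, or *slot*, occurs an independent Poisson number of times with mean $\rho=\alpha N/8\binom N3$. The total is $M$ with probability of order $N^{-1/2}$, and conditioning on this event restores the original model.

Suppose $T=tN$ variables are set. On setting the next one, we examine only the slots that it makes unit, and none of them has been examined before. Each remaining literal thus receives an independent Poisson number of unit clauses with mean $\mu_T=\rho T$. The total mean is
$$\delta_T=2(N-T-1)\mu_T=\delta(t)+O(1/N),\qquad \delta(t)=\tfrac32\alpha t(1-t)=(1+\epsilon)\big(1-(2t-1)^2\big),$$
where $\alpha=\frac83(1+\epsilon)$.

Let $x$ count the variables in unit clauses, other than the one about to be set. With probability $e^{-\mu_Tx}$, none of them receives an opposite unit clause. Independently, a binomial number $\xi\sim{\rm Bin}(N-T-1-x,\,1-e^{-2\mu_T})$ of new variables enter unit clauses. The next value $x'$ of $x$ therefore satisfies, for any $g\ge0$,
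$$\mathbb E[g(x');\text{ no failure}\mid x]\le e^{-\mu_Tx}\,\mathbb E\,g\big(\max(x+\xi-1,0)\big).\tag{1}$$

Put $J(\delta)=\delta-1-\ln\delta$ for $\delta>1$, and $J(\delta)=0$ otherwise. The function $\omega(\alpha)=\int_0^1J(\delta(t))\,dt$ is convex, and $\omega\sim\frac4{15}\epsilon^{5/2}$ as $\epsilon\downarrow0$.

**Lemma 1.** *In the Poisson model with $\alpha\le3$, a run with no unit clause at a time $T_0\le N/3$ succeeds with probability at most $e^{-N\omega(\alpha)+O(1)}$.*

*Proof.* Let $\theta_T=\max(\ln\delta_T,0)$. By (1),
$$\mathbb E[e^{-\theta_{T+1}x'};\text{ no failure}\mid x]\le\exp\{-\theta_Tx-J(\delta_T)+b_Tx+O(1/N)\},$$
where $b_T=\theta_T-\theta_{T+1}-\mu_T(2e^{-\theta_{T+1}}-1)$.

Where $\delta<1$, we have $b_T\le0$. Where $\delta>1$, we have $1/3\le t\le2/3$, so
$$Nb_T=\tfrac34\alpha t-1/t+O(1/N)\le O(1/N).$$
The two crossings of $\delta=1$ contribute $O(1)$ to the exponent. Iterating proves the claim, since $\theta_T=0$ at the end of the run. ∎

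***Successful regime ($\alpha<8/3$).*** Consider components of $F$ made of two clauses on four variables that occur nowhere else. Up to signs and names, let $Y$ count those of the first type below, and $Y'$ those of the second:
$$(a\vee y\vee z),\ (b\vee y\vee\bar z);\qquad\qquad(a\vee y\vee z),\ (b\vee y\vee z).$$
Both counts have bounded second moments, and $\mathbb EY'$ has a positive limit.

R never fails on the second type. It fails on the first with a fixed probability $\theta>0$, for instance by deciding that $a$, $b$ and $y$ are false. Moreover $p$ is multiplicative over components.

Flipping the disagreeing literal in the later clause is a two-to-one map from instances with a chosen component of the first type to instances with a chosen component of the second. Hence, for any interval $E$,
$$\mathbb E[Y;\ p(F)\in(1-\theta)E]=2\,\mathbb E[Y';\ p(F)\in E].$$
Take $E=[1-\theta/3,1+\theta/3]\,P_{\rm succ}$. If $p(F)/P_{\rm succ}\to1$ in probability, Cauchy–Schwarz shows that the left side tends to zero and the right side does not. This proves (c).

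***Failure regime ($\alpha>8/3$).*** We show that the average is dominated by instances with atypically many unused variables. Write $\delta^a$ for the function $\delta$ at ratio $a$, and choose $a\in(\alpha,3)$ with
$$\alpha=a-\int_0^1(\delta^a-1)_+\,dt .$$
This is possible because the right side equals $107/36$ at $a=3$. Let $\Pi$ be the probability that a Poisson variable of mean $aN$ equals $M$. We first prove
$$P_{\rm succ}\ge\Pi^{-1}e^{-N\omega(a)-o(N)}.\tag{2}$$

In the Poisson model of ratio $a$, continue the run to $T=N$ even after a failure. The numbers of clauses that become unit at successive steps are independent Poisson variables. Two of the eight sign patterns on each triple become unit, so the number of other clauses is independent of the run and Poisson with mean $3aN/4$.

Fix $\eta>0$, and scale the intensities at step $T$ so that $\delta_T$ becomes $\min(\delta_T,1-\eta)$. The number of unit clauses is now dominated by a stationary queue that is empty with probability $\eta$. So a stretch of $N^{1/3}$ steps begun without unit clauses ends without unit clauses, and without failure, with probability at least $\eta-O(N^{-1/3})$. Under the new law the run therefore succeeds with probability $e^{-o(N)}$.

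Outside an event of exponentially small probability under this law, the log-likelihood ratio is $N\omega(a)+O(\eta N)$, and $(\alpha-3a/4)N+O(\eta N)$ clauses become unit. The other clauses then bring the total to exactly $M$ with probability $e^{-O(\eta N)}$. Letting $\eta\to0$ gives (2).

Next let $P'$ be the average success probability with $M$ clauses on $N'=\lfloor(1-f)N\rfloor$ variables, for a small fixed $f>0$. Lemma 1 at ratio $aN/N'$ gives $P'\le\Pi^{-1}e^{-N'\omega(aN/N')+O(1)}$. By convexity of $\omega$ and (2),
$$P'\le e^{-f\Theta N+o(N)}P_{\rm succ},\qquad\Theta=a\omega'(a)-\omega(a)=\int_0^1(\ln\delta^a)_+\,dt>0.\tag{3}$$

Let $n$ be the number of variables that occur in $F$. Unused variables do not affect $p$, so $\mathbb E[p(F)\mid n]$ is the same with $N$ and with $N'$ variables. With probability tending to one, $n=(1-e^{-3\alpha}+o(1))N$; call such values typical. The probabilities of a typical value with $N$ and with $N'$ variables have ratio
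$$\prod_{j=N'+1}^{N}\frac j{j-n}\cdot\left[\binom{N'}3\Big/\binom N3\right]^M\le e^{Cf^2N+o(N)},$$
because the first-order terms $\pm3\alpha fN$ cancel. Here $C$ is absolute for small $f$. With (3),
$$\mathbb E[p(F);\ n\text{ typical}]\le e^{-(f\Theta-Cf^2)N+o(N)}P_{\rm succ}.$$
Choose $f$ small and apply Markov's inequality. Near the threshold $\Theta\ge c\epsilon^{3/2}$, and taking $f$ of order $\epsilon^{3/2}$ gives an exponent of order $\epsilon^3$. This proves (b).

***Critical regime ($\alpha\to8/3$).*** We now assume the hypotheses of (a). For finite $\epsilon_0$ we use the scaled variables
$$\tau=(2t-1)N^{1/6},\qquad y=xN^{-1/3},\qquad v=\epsilon_0-\tau^2.$$
The *window* is $|\tau|\le A$, with $A$ fixed. There $\delta_T-1=(v+o(1))N^{-1/3}$ and $\mu_T\sim1/N$.

The identity $(\mathrm{Ai}'/\mathrm{Ai})'(z)=-\mathrm{Ai}(z)^{-2}\int_z^\infty\mathrm{Ai}^2$ shows that $z(v)$ is well defined and smooth, and that $\Lambda>0$. The expansion of $\mathrm{Ai}$ at $+\infty$ gives $\Lambda(v)\sim1/(2|v|)$ as $v\to-\infty$. Hence $0<\Phi<\infty$.

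Following [1], put $h(y)=e^{-vy}\mathrm{Ai}(2^{1/3}y+z(v))$, and let $u=-\ln h$. Then
$$\tfrac12h''+vh'-yh=-\Lambda h,\qquad\tfrac12u''-\tfrac12u'^2+vu'+y=\Lambda,\qquad u'(0)=0.\tag{4}$$
The following hold for $y\ge0$, uniformly in the window. The derivative $u''$ is positive and bounded, and $u'\sim\sqrt{2y}$ at infinity. Each derivative of $h$ in $(y,v)$ is bounded, and each derivative of $u$ grows at most polynomially in $y$.

**Lemma 2.** *In the Poisson model, a run with no unit clause at a time $T_0\le N/3$ succeeds with probability at most $e^{-(1-o(1))\Omega}$.*

*Proof.* For $\epsilon_0=\infty$, use Lemma 1. Otherwise fix $A$ and $\eta>0$, and let $g=h+\eta'(1+e^{-y})$. For small $\eta'>0$, (4) gives
$$\tfrac12g''+vg'-yg\le-(\Lambda-\eta)g.$$
Indeed, the terms proportional to $\eta'$ are negative for large $y$, and elsewhere they are dominated by $\eta h$.

Since $g'(0)<0$, removing the maximum in (1) only increases its right side. Taylor expansion bounds that side by
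$$g\,\exp\Big\{N^{-2/3}\Big[\frac{g''/2+vg'}g-y+o(1)(1+y)\Big]\Big\}\le g\,e^{-N^{-2/3}(\Lambda-2\eta)}.$$
For large $y$ the last inequality uses the boundedness of $(g''/2+vg')/g$.

Iterate across the window, noting that $g$ lies between two positive constants and that $dT=\frac12N^{5/6}d\tau$. Then let $\eta\to0$ and $A\to\infty$. ∎

Conditioning on $M$ clauses costs a factor $O(\sqrt N)$. So $P_{\rm succ}\le e^{-(1-o(1))\Omega}$, and Markov's inequality gives $p(F)\le e^{-(1-o(1))\Omega}$ with probability tending to one. It remains to bound $p(F)$ from below.

***Hints and switches.*** We must show that the seed alone can produce the rare event, at no greater cost than when the instance helps. Two devices are used.

Call a seed *$k$-good* if there are a solution $\sigma$ and a listing of the variables in which every variable is of one of three kinds:

- *forced*: some clause has this variable as its only literal true under $\sigma$, and the other variables of the clause are listed earlier;
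- a *decision*: it is the first variable of $\pi$ not yet listed, and $\sigma=\sigma_0$ on it;
- a *hint*, of which there are at most $k$.

The next lemma is a counting argument in the spirit of [6].

**Lemma 3.** *The fraction of $k$-good seeds is at most $(2N)^kp(F)$.*

*Proof.* Pad the hints to exactly $k$ variables, move them to the front of $\pi$, and set $\sigma_0=\sigma$ on them. This map is at most $(2N)^k$-to-one. We claim that R, with the new seed, never departs from $\sigma$.

Propagation cannot depart from a solution. Suppose R makes a decision on a variable of the forced kind that is not among the padded hints. All hints, and all decisions listed before that variable, precede it in the new order and are already set. By induction along the listing, propagation would have set the variable too, a contradiction. Every decision of R therefore agrees with $\sigma$. ∎

The second device is that a variable which occurs once, and is decided early, acts as a switch for one 2-clause. We first study an idealized version.

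Fix $0<q\le1/10$, let $s\in(0,1]$ be bounded away from zero, and let $N/4\le T_0\le N/3$. A *reduced instance* $I$ has $N-T_0$ variables and three independent Poisson families of clauses:

- hard 3-clauses, with intensity $\rho$ per slot;
- hard 2-clauses, with intensity $\rho T_0-qs/N$;
- soft 2-clauses, with intensity $s/N$.

Each soft clause has an independent *switch*, which is on with probability $q$. The clause is deleted when its switch is off. Let $p^*(I)$ be the success probability of R over the switches and the seed. After averaging over $I$, R faces exactly the residual Poisson formula at time $T_0$. Lemma 2 thus gives $\mathbb E\,p^*(I)\le e^{-(1-o(1))\Omega}$.

**Proposition.** *For every $\zeta>0$ and all sufficiently small $q$, uniformly in $T_0$,*
$$\limsup_N\ \mathbb P\big(-\ln p^*(I)>(1+\zeta)\Omega\big)\le\zeta.$$

The next three sections prove this by biasing the switches and bounding the relative entropy of the bias. This is the usual control approach to large deviations [7]. The constraint here is that the bias may not act on the clauses.

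***Guided search.*** Let $T$ be $T_0$ plus the number of assigned variables. Put
$$\ell=\lceil\ln^2N\rceil,\qquad k=\ell^3,\qquad s_T=2qs(N-T)/N,\qquad\chi=(1-\delta_T+s_T)^{-1}.$$
The hard clauses alone are subcritical: $\delta_T-s_T\le1-c$ for all $T$. Let $\gamma=N^{-1/3}$ if $\epsilon_0$ is finite and $\gamma=\epsilon$ otherwise, and let $\gamma_T=\gamma+(2t-1)^2$.

A soft clause is *pending* if its switch is not yet set, one literal is false, and the other, its *head*, is unassigned. From now on $x$ denotes $q$ times the number of pending clauses.

Fix $0<\eta\le1$, and assume $\kappa:=3q\le\eta/10$. The control is
$$\beta=\begin{cases}N^{-1/3}u'(y)\,\mathbf 1(|\tau|\le A),&\epsilon_0\text{ finite, with }A^2\ge4(|\epsilon_0|+1),\\[2pt](1+\eta)\,(\delta(t)-1+\eta\epsilon)_+,&\epsilon_0=\infty.\end{cases}$$

Some unassigned variables will be *marked*. They are grouped into *blocks* of size at most $B$, a constant fixed below. A *cell* is a block or a single unmarked, unassigned variable. The search proceeds in rounds.

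1. *Root.* If $x=0$, the root is the decision prescribed by the seed. Otherwise take the oldest pending clause. With probability $1-q$, set its switch off and end the round. With probability $q$, its head is the root.

2. *Trial.* Set the root and propagate through the hard clauses, one variable at a time. After each setting, examine the unexamined hard slots that it makes unit. The unassigned literal of a clause found there is its head. A cell is *entered* once it contains the root or such a head. A new clause whose head lies in a cell already entered is a *collision*. Let $S$ be the number of variables set. The trial is *clean* if it has no collision, enters no block, and finds only clauses that had exactly two unassigned variables before the round.

3. *Rejection.* If $x>0$ and the trial is clean with $S\le B$, undo it with probability $r=\beta s_TS$. In that case set the switch off and mark the $S$ variables as a new block. Any other trial without collision is kept, and its switch, if any, is set on.

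4. *Repair.* At a collision, set the switch, if any, off. Reassign all variables of the entered cells so as to satisfy the hard clauses found on them, and count these variables as hints. Resume the propagation from them and keep the result.

5. *Update.* Set off the switch of every soft clause that has become false, and update the pending list.

The search *aborts* if one round has two collisions or enters cells with more than $\ell$ variables in total. The root switch is then set off. It also aborts as soon as there are more than $k$ hints, more than $N\gamma^{5/4}$ variables have been marked, or $x>\ell/\gamma_T$. Switches left unset at the end are drawn with their true law.

The repairs play the role of the limited backtracking of Frieze and Suen [8]. Three facts hold at the start of every round, by induction.

- Unexamined slots are still Poisson, and a slot with two unmarked, unassigned variables is unexamined. Indeed, all but at most one of the variables of an examined slot end up assigned or marked.
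- The hard clauses found and not yet satisfied have two unassigned variables each, and form a forest whose edges lie inside blocks. Indeed, a rejected trial contributes a tree, while a kept trial satisfies every clause it finds and every forest edge it touches.
- The pending heads are independent and uniform among the unassigned literals. For this, we look at a head only when it becomes a root or its variable is assigned.

Without a collision, each cell is entered through a single literal. Propagation in a forest from one literal is consistent, so no contradiction occurs.

To see that a repair is possible, regard each clause found in the round as an edge between its head and the variable whose setting exposed it. Together with the forest edges of the entered cells, these edges form a graph with at most one cycle. Each edge can therefore be given its own endpoint, which is set to satisfy it.

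Consequently, if the search does not abort, the seed is $k$-good for the formula defined by the switches.

Given $I$, the seed and the past, each switch is set on with some probability $q'$. For a root switch, $q'=q(1-r)$. Here $r$ is the rejection probability of the trial that would be run, with $r=1$ if that trial would collide or abort. For a falsified clause $q'=0$, and otherwise $q'=q$.

Let $\mathcal C$ be the sum over switches of the Bernoulli relative entropies $d(q'\|q)$. By the chain rule, $\mathbb E[\mathcal C\mid I]$ bounds the relative entropy of the guided law of the switches and seed with respect to their true law.

***Estimates for one round.*** Expectations here are conditional on what has been examined before the round. Let $G\le N\gamma^{5/4}$ be the number of variables marked so far.

At each setting in a trial, a given literal heads new clauses with intensity at most $\mu_T-qs/N+\ell\rho$. Let each such clause bring in the whole cell of its head. The entered variables are then dominated by a branching process with compound Poisson offspring, jumps at most $B$, and mean at most
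$$\delta_T-s_T+O((G+\ell)/N)<1-c.$$
The same bound applies after a repair. Thus $S$, and the number of entered variables, have uniformly exponential tails.

Collisions have intensity $O(\ell/N)$ per setting. One round therefore has a collision with probability $O(\ell^2/N)$, and two with probability $O(\ell^4/N^2)$. The expected number of rounds is $O(N)$, since each assigns a variable or uses up a soft clause. There are $O(N)$ settings, so the total number of collisions is dominated by a Poisson variable of mean $O(\ell)$. Altogether,
$$\mathbb P(\text{abort due to trial size, collisions or hints})=O(\ell^4/N).\tag{5}$$

Suppose $t\le3/4$. Compare a trial with a Galton–Watson tree with Poisson$(\delta_T-s_T)$ offspring. Its size $S_0$ satisfies $\mathbb ES_0=\chi$ and $\mathbb ES_0^2=\chi^3$. Fix $B$ so that $\mathbb E[S_0^2;S_0\le B]\ge(1-q)\chi^3$ for all $T$.

The root and each setting can be coupled to this tree with error probability $O((G+\ell)/N)$. Hence the trial is clean with $S=S_0$, except with probability $O(\gamma^{5/4})$. By Hölder's inequality and the exponential tails, the exceptional event contributes $O(\gamma^{9/8})=o(\gamma)$ to the first two moments.

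Write $\Delta x=qY-q\mathbf 1(x>0)-qZ$. Here $Y$ counts the new pending clauses, and $Z$ counts the other pending clauses whose head variable gets assigned. After a kept trial, $Y$ is Poisson with mean at most $s_TS/q$, and each other head is made false with probability $S/2(N-T)$. Let $w=q$ if $x>0$, and $w=1$ otherwise. Then
$$\mathbb E\,\Delta T=w\chi(1+o(1)),\tag{6}$$
$$\mathbb E(qY-q)\le q\chi\,[\delta_T-1-(1-\kappa)\beta+o(\gamma_T)]\qquad(x>0),\tag{7}$$
$$\mathbb E(\Delta x)^2\le(1+\kappa)w\chi,\tag{8}$$
$$\mathbb E\,\Delta\mathcal C\le(1+\kappa)w\chi\Big[\frac{\beta^2}2+\frac x{2(N-T)}\Big]+O(\ell^2/N).\tag{9}$$

To check these, note that $\beta=o(1)$ and that $s_T\chi=1+\chi(\delta_T-1)$. The latter is at most $1+o(1)$, and equals $1+o(1)$ wherever $\beta\ne0$.

- Equation (6) holds because a trial is run with probability $w$ and rejected with probability $o(1)$.
- The left side of (7) is at most $q\{-1+s_T\chi-\beta s_T^2\,\mathbb E[S_0^2;S_0\le B]+o(\gamma)\}$.
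- The left side of (8) is at most $w(s_T^2\chi^3+qs_T\chi)+q^2+o(1)$.
- For (9), use $d(q(1-r)\|q)\sim qr^2/2(1-q)$ as $r\to0$, and $d(0\|q)\le q/(1-q)$. The last term covers collisions, aborts within the trial, and soft clauses whose two literals both become false in the round.

For $t>3/4$ we have $\beta=0$. The root is marked with probability $G/(N-T)$, so the branching bound gives $s_T\mathbb ES\le s_T\chi+o(1)$. Thus (7) still holds. Since $x\le4\ell$ there, these late rounds cost in total $O(\ell\ln N+\ell^2)$ in expectation.

Two causes of abortion remain. First, the control vanishes unless $|2t-1|\le C\sqrt\gamma$. It is $O(\ell\gamma)$ for finite $\epsilon_0$, and $O(\gamma)$ otherwise. A round marks on average at most $q\beta B^2$ variables. By (6), the expected total is $o(N\gamma^{5/4})$.

Second, the bracket in (7) satisfies
$$[\,\cdots]\le-c_0\gamma_T,\qquad c_0=\begin{cases}1/3&\text{outside the window, for finite }\epsilon_0,\\ \eta/5&\text{everywhere, for }\epsilon_0=\infty.\end{cases}\tag{10}$$
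Inside the window it is at most $-\gamma$ once $y$ exceeds a constant. In all cases, $\mathbb E(qY-q)\le-c\gamma_T$ whenever $x\ge C/\gamma_T$.

Put $W=e^{c'\gamma_Tx}$, with $c'>0$ small. The variable $Y$ has exponential tails, and
$$x|\Delta\gamma_T|=O\big(\ell^2/(N\sqrt{\gamma_T})\big)=o(\gamma_T^2).$$
Hence $\mathbb E\,\Delta W\le0$ when $x\ge C/\gamma_T$, and $\mathbb E\,\Delta W=O(1)$ otherwise. The final value of $W$ has mean $O(N)$, so $x$ exceeds $\ell/\gamma_T$ with probability $O(Ne^{-c'\ell})$. With (5), the search aborts with probability $o(1)$.

***Scaling function.*** We now bound $\mathbb E\,\mathcal C$. Let $U(T,x)$ be convex and nondecreasing in $x$, with $U'(T,0)=0$, where primes denote derivatives in $x$. For $t\le3/4$, (7)–(9) and Taylor expansion give
$$\mathbb E[\Delta U+\Delta\mathcal C]\le w\chi\Big\{[\delta_T-1-(1-\kappa)\beta+o(\gamma_T)]U'+(1+\kappa)\Big(\frac{U''+\beta^2}2+\frac x{2(N-T)}\Big)\Big\}+\mathrm{Rem}+O(\ell^2/N).\tag{11}$$
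The term Rem accounts for the third $x$-derivative and the time dependence of $U$.

We sum (11) over the rounds that start in a time interval, using (6). Both choices of $U$ below are bounded from below, and are at most a power of $\ell$ before abortion. The boundary terms are therefore $o(\Omega)$.

*In the window*, take $U=(1+\eta)u(y)$. Then Rem is at most $N^{-5/6}$ times a power of $\ell$. By (4), $N^{2/3}$ times the braces is at most
$$(1+\eta)\Lambda+\kappa u''-\Big(\frac\eta2-\frac52\kappa\Big)u'^2-(\eta-\kappa-o(1))y+o(1)u',$$
with $u$ differentiated in $y$. As $\kappa\le\eta/10$, this is at most $(1+\eta)\Lambda+\kappa\sup u''+o(1)$. The window thus costs at most
$$N^{1/6}\big[(1+\eta)\Phi(\epsilon_0)+C_A\kappa+o(1)\big],$$
where $C_A$ does not depend on $q$ or $s$.

*Where (10) holds*, take $U=2x^2/(c_0N\gamma_T)$. Then
$$\mathrm{Rem}=O(\ell^3\gamma_T^{-7/2}N^{-2})=o\big(1/(N\gamma_T)\big).$$
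The first term in the braces is at most $-4x/N$, which absorbs the term in $x/2(N-T)$. So the braces are at most
$$(1+\kappa)\frac{\beta^2}2+\frac3{c_0N\gamma_T}.$$
For finite $\epsilon_0$, the sum over $T$ outside the window is at most $(9/A+o(1))N^{1/6}$. For $\epsilon_0=\infty$, the whole sum is
$$(1+\kappa)(1+\eta)^{9/2}(1+o(1))\,\Omega+O(\epsilon^{-1/2}),$$
and $\epsilon^{-1/2}=o(\Omega)$.

Choosing first $\eta$, then $A$, then $q$, we obtain $\mathbb E\,\mathcal C\le(1+\zeta^2/2)\Omega$ for large $N$.

Let $a(I)$ be the guided probability, given $I$, that the seed is $k$-good. We have shown that $a(I)\to1$ in probability. Relative entropy does not increase on passing to the indicator of this event. With Lemma 3, this gives
$$a(I)\ln\frac1{p^*(I)}\le\mathbb E[\mathcal C\mid I]+\ln2+k\ln(2N).$$
The left side is nonnegative and has mean at most $(1+\zeta^2/2+o(1))\Omega$. By Lemma 2 and Markov's inequality, it is at least $(1-o(1))\Omega$ with probability tending to one. It can therefore exceed $(1+\zeta-o(1))\Omega$ only with probability at most $\zeta/2+o(1)$. The Proposition follows. ∎

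***Switches in the original instance.*** Let $F$ be Poisson. Run the guided search on it from $T=0$, with no soft clauses and hence no rejections. Stop after the first round that ends at a time $T_0\ge N/4$. Propagation is subcritical during this first stage, so (5) applies.

Let $\mathcal F_0$ record this history and all clauses with at least two assigned variables. These clauses are satisfied. Given $\mathcal F_0$, the other slots are still Poisson.

Call an assigned variable *inert* if it shares no clause with another assigned variable. Inert variables are decisions. Changing $\sigma_0$ on them changes nothing else in the first stage.

There are linearly many inert variables. Round sizes have exponential tails, so the first $cN$ variables of $\pi$ are assigned except with exponentially small probability. By Chebyshev's inequality, a fixed fraction of them occur in no clause, except with probability $O(1/N)$. Let $D$ consist of the first $\lfloor c_1N\rfloor$ inert variables of $\pi$, for a small absolute constant $c_1$. The event that the first stage aborts, or that $D$ cannot be formed, has probability $o(N^{-1/2})$.

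Given $\mathcal F_0$, the false and the true literal of each variable of $D$ lie in independent Poisson numbers of clauses, with mean $\nu=4\binom{N-T_0}2\rho$. Call such a variable a *candidate* if it occurs exactly once. It is *on* if its literal is false and *off* otherwise. Independently, select each on-candidate with probability $q^2$ and each off-candidate with probability $q(1-q)$.

The selected variables are the switches. Their clauses, with the switch literal removed, are declared soft. All other clauses of the residual formula are hard. This defines an instance $I$.

Condition on $F$, on the set of switches, and on the first stage apart from the values of the switches. By Bayes' rule, the switches are independently on with probability $q$. The seed restricted to the unassigned variables is uniform. If R succeeds on the residual formula, the full seed is $k$-good for $F$. Lemma 3 gives
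$$(2N)^kp(F)\ge\mathbb E\big[p^*(I);\ I\text{ is defined}\mid F\big].\tag{12}$$

We claim that, given $\mathcal F_0$, $I$ is within total variation distance $C\sqrt q$ of a reduced instance with $s=qN|D|\rho e^{-2\nu}$, where $C$ is absolute. Let $H$ be the number of 2-clauses present, hard or switched on. Let $K_1$ and $K_0$ count the soft clauses that are on and off. In both models, the clauses are independent and uniform given these counts, and $H$ has the same Poisson law. We use
$$d_{\rm TV}({\rm Bin}(m,p),{\rm Poi}(mp))\le p,\qquad d_{\rm TV}({\rm Poi}(a),{\rm Poi}(b))\le|a-b|/\sqrt b.$$
The first bound is from [9], and the second follows from Pinsker's inequality.

In our construction, $K_1$ and $K_0$ are thinnings of the two candidate counts, with probabilities at most $q$. Each candidate count has variance at most its mean. So $(H,K_1,K_0)$ is within $C\sqrt q$ of an independent Poisson triple with the same means. In the reduced model, $K_0$ is independent and $K_1$ is a thinning of $H$ with probability $O(q^2)$. The same bounds compare it with the same triple, which proves the claim.

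Let $\mathcal B$ be the event that $I$ is defined and $p^*(I)<e^{-(1+\zeta)\Omega}$. By the Proposition, $\mathbb P(\mathcal B)\le\zeta+C\sqrt q+o(1)$.

To fix the number of clauses, consider those with exactly one assigned variable, which lies outside $D$ and satisfies the clause. Given $\mathcal F_0$, their number is Poisson with mean at least $cN$, and is independent of $I$ and of all other clauses. Hence
$$\mathbb P(\mathcal B,\ |F|=M)\le CN^{-1/2}\,\mathbb P(\mathcal B),$$
with $C$ absolute. In the model with exactly $M$ clauses, $\mathcal B$ therefore has probability at most $C(\zeta+\sqrt q)+o(1)$, and $I$ is defined with probability $1-o(1)$.

By (12) and Markov's inequality,
$$p(F)\ge\tfrac12(2N)^{-k}e^{-(1+\zeta)\Omega}$$
with probability at least $1-2C(\zeta+\sqrt q)-o(1)$. Both $\zeta$ and $q$ are arbitrarily small, and $k\ln(2N)=o(\Omega)$. This is the required lower bound on $p(F)$. Averaging gives the same bound on $P_{\rm succ}$, and (a) is proved. ∎

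***Perspectives.*** Our proofs concern the R algorithm on 3-SAT. The limit $107/36$ in (b) comes from the restriction $\alpha\le3$ in Lemma 1, and we see no reason for it to mark a transition.

Part (a) determines $\ln p(F)$ to leading order only. The gap $N\epsilon^3$ found in (b) would be of order one if extrapolated to the window. This suggests that $p(F)/P_{\rm succ}$ has a nondegenerate limit law there, which we have not proved. It would also be interesting to know whether self-averaging survives for other decision rules, and at the finely tuned points of [1], where the search stays critical for longer.
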